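# Pure Exploitation with an Arbitrary Value Function Architecture: Near-Minimax Guarantees for Concave Multi-Asset Management Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the management of several divisible assets when contributions are concave, marginal values are bounded, and information is exogenous, with finite support and unknown distribution. The manager is given a family of candidate value functions, acts greedily, and observes one vector of sample slopes per period. Profit is compared with the best Bellman lower bound in the family, which equals the optimal profit if the family contains the optimal value function.

For every family, some greedy rule has a worst-case shortfall over $N$ periods that is within a factor $O(\log N)$, and an additive constant, of the best possible. The comparison includes algorithms that explore and observe all contribution functions in full. For $K$ candidates, an explicit rule has shortfall at most $\Lambda\sqrt{N\ln K}$, where $\Lambda$ measures the range of marginal values times the range of asset levels. Sublinear shortfall is attainable exactly when the family has finite sequential fat-shattering dimension at every scale. No Markov, mixing, reset or Bellman closure assumption is needed. The rules for general infinite families are not claimed to be computationally efficient.

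## 1 Introduction

We present a greedy approximate dynamic programming algorithm for managing any number of divisible assets under concave contributions, and we determine how well it can do with a given family of value function approximations. In each period, the manager sees exogenous information $W_t$, moves the vector of asset levels from $R_{t-1}$ to $R_t$, and earns $C_t(R_{t-1},R_t)$. The distribution of the information is unknown.

Our starting point is Nascimento & Powell (2007; see also 2009, 2013). They study *pure exploitation*: take the decision that is best for the current approximation, and learn from the slopes observed there. Their convergence theorem concerns one asset, stores a separate slope for every state, and gives no rate. With many assets or rich information, the table must be replaced by a restricted family of functions, called an *architecture*. Separable architectures (Godfrey & Powell (2002), Powell et al. (2004), Topaloglu & Powell (2006)) and quadratic ones (Yang & Boyd (2023)) work well in experiments. We ask whether concavity still removes the need to explore once the table is gone.

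There are reasons for doubt. Greedy learning with function approximation can settle on bad policies (Young & Sutton (2020)). In general Markov decision processes, even an exact linear representation of the optimal action values does not permit efficient learning (Weisz et al. (2021)). Positive results therefore add conditions such as low Bellman rank, or closure of the architecture under the Bellman operator, and they explore deliberately (Jiang et al. (2017), Jin et al. (2021)).

We show that concavity and sample slopes can replace these conditions. Our algorithm solves

$$R_t\in\arg\max_y\; C_t(R_{t-1},y)+\bar V_t(y).$$

The approximation $\bar V_t$ is obtained by averaging the *conjugates* of the candidate value functions. One can think of the candidates as managers who share the stock and trade it at a common internal price. The next sample slope shows which of them held the better position. The main identity of the paper bounds the loss of the whole multistage system by the regret in this one-period trading problem, so errors do not compound over time.

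The closest finite-time results for pure exploitation are those of Liang et al. (2026) and Maran et al. (2026). They require a finite, observed exogenous state, and their bounds grow with its number of values. The first uses linear approximations under anchor and closure conditions, and the second is tabular. Wan et al. (2024) allow unobserved inputs by using optimism. Guarantees in terms of approximation error are known for optimal stopping (Tsitsiklis & Van Roy (1999)) and for certain fixed points of state aggregation (Van Roy (2006)). Competing approaches either compare with a restricted policy class (Agrawal & Jia (2022), Asgari & Neely (2026)) or compute cuts from a model of the distribution (Lan (2022)). To our knowledge, none of these gives a guarantee for an arbitrary architecture with several assets.

Our proof techniques have several sources. Conjugate value functions are used in dual dynamic programming (Leclère et al. (2020)) and in learning (Maggiar (2026)). The trading interpretation comes from market making (Abernethy et al. (2013)), where adding conjugates combines liquidity providers (Bhaskara et al. (2023)). Choosing a price against a weighted family of tests is the idea of defensive forecasting (Vovk et al. (2005); see also Okoroafor et al. (2025)). We also use minimax duality and sequential symmetrization (Abernethy et al. (2009), Rakhlin et al. (2015)).

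For the problem class of section 2, the contributions are:

a) An explicit greedy algorithm that earns the best Bellman lower bound among $K$ candidates, less $\Lambda\sqrt{N\ln K}$.

b) A proof that, for every architecture, some greedy algorithm is minimax optimal for this benchmark, up to a logarithmic factor and an additive $\Lambda$.

c) A characterization of the architectures for which sublinear shortfall is possible.

Unlike Nascimento & Powell, we do not require integer decisions. The result in b) is an existence theorem.

Section 2 gives the model and section 3 the algorithm. Section 4 proves the three results. Section 5 applies them to an inventory network with censored demand, and section 6 concludes.

## 2 The Multi-Asset Class And Its Model

Asset levels lie in a compact convex set $\mathcal R\subset\mathbb R^d$. Marginal values lie in a compact convex set $\mathcal P\subset\mathbb R^d$ that contains $0$. The scale of the problem is

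$$\Lambda=\max\{(p-p')\cdot(r-r'):\ p,p'\in\mathcal P,\ r,r'\in\mathcal R\},$$

which we take to be positive. For a bounded function $f$ on $\mathcal R$, let $\operatorname{sp}(f)=\sup f-\inf f$.

We call $f:\mathcal R\to\mathbb R$ *regular* if it has a supergradient in $\mathcal P$ at every point. That is, for each $r$ there is $p\in\mathcal P$ with

$$f(r')\le f(r)+p\cdot(r'-r)\qquad\text{for all }r'\in\mathcal R. \tag{1}$$

Regular functions are concave and have a common Lipschitz constant. By the Arzelà–Ascoli theorem, for every $\varepsilon>0$ they can be divided into finitely many *cells*, with $\operatorname{sp}(f-g)\le\varepsilon$ whenever $f$ and $g$ share a cell.

The periods are $t=0,\dots,N$, with $N\ge1$, and the initial level $R_{-1}$ is given. A *problem* consists of a finite probability space, a filtration $(\mathcal F_t)$ and an adapted process $(W_t,C_t)$ that the decisions do not influence. The information $W_t$ takes values in an arbitrary set $\mathcal W$. The contribution $C_t(r,y)$ is the best profit from moving the post-decision level from $r$ to $y$, and equals $-\infty$ if the move is infeasible. Define

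$$(H_tf)(r)=\max_{y\in\mathcal R}\,\{C_t(r,y)+f(y)\}.$$

Throughout the paper, every problem is assumed to satisfy the following two conditions, for all periods and outcomes.

**(A1)** For each $r$, the function $C_t(r,\cdot)$ is concave, upper semicontinuous and not identically $-\infty$.

**(A2)** For each $p\in\mathcal P$, the function $r\mapsto\max_y\{C_t(r,y)+p\cdot y\}$ is regular.

For a jointly concave contribution, (A2) says that marginal values in $\mathcal P$ tomorrow lead to marginal values in $\mathcal P$ today. The process need not be Markov or stationary. Repeated runs of a finite horizon problem fit the model by making the first contribution of each run independent of $r$. Discounting within a run can be absorbed in the contributions.

The optimal post-decision value functions are

$$V_N^*=0,\qquad V_t^*=\mathbb E[H_{t+1}V_{t+1}^*\mid\mathcal F_t]. \tag{2}$$

The optimal expected profit over all adapted policies is $J^*=\mathbb E[H_0V_0^*(R_{-1})]$.

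An *architecture* is any nonempty set $\mathcal V$ of functions $V:\mathcal W\times\mathcal R\to\mathbb R$ whose sections $V(w,\cdot)$ are regular. For such a function, write $V_t=V(W_t,\cdot)$ when $t<N$, and put $V_N=0$. Its Bellman residual and its *Bellman lower bound* are

$$\Delta_t=\mathbb E[H_{t+1}V_{t+1}\mid\mathcal F_t]-V_t,\qquad
\underline J(V)=\mathbb E\Big[H_0V_0(R_{-1})+\sum_{t<N}\inf_{r\in\mathcal R}\Delta_t(r)\Big]. \tag{3}$$

This is the classical residual bound (Odoni (1969)), with the worst case taken only over asset levels. The next proposition is proved in the appendix.

**Proposition 1.** *The functions $V_t^*$ are regular. For every $V$ with regular sections, the policy that is greedy for $V$ earns at least $\underline J(V)$, and*

$$0\le J^*-\underline J(V)\le\min\Big\{\sum_{t<N}\mathbb E\operatorname{sp}(V_t-V_t^*),\ \sum_{t<N}\mathbb E\operatorname{sp}(\Delta_t)\Big\}. \tag{4}$$

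An *algorithm* chooses a feasible $R_t$ using $(W_s,C_s)_{s\le t}$ and an independent random seed. It knows $\mathcal R,\mathcal P,\mathcal V$ and $N$, but not the distribution. If its expected profit is $J$, its *shortfall* is

$$\sup_{V\in\mathcal V}\underline J(V)-J.$$

By (4), the shortfall equals the ordinary regret $J^*-J$ whenever some $V\in\mathcal V$ represents the optimal value functions up to additive constants.

## 3 The BLEND Algorithm

For a bounded function $f$ on $\mathcal R$, define the convex function

$$f^\circ(p)=\sup_{y\in\mathcal R}\,\{f(y)-p\cdot y\}.$$

A maximizer is called a *holding* of $f$ at price $p$. We use two immediate properties. First, if $y$ is a holding of $f$ at $p$, then

$$f^\circ(p)-f^\circ(q)\le(q-p)\cdot y\qquad\text{for all }q. \tag{5}$$

Second, $f^\circ-g^\circ$ lies between $\inf(f-g)$ and $\sup(f-g)$, so

$$f^\circ(p)-f^\circ(q)\le g^\circ(p)-g^\circ(q)+\operatorname{sp}(f-g). \tag{6}$$

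Let $\mu$ be a probability vector on a finite set of regular functions. Their *blend* is

$$\bar V(y)=\min_{p\in\mathcal P}\Big\{p\cdot y+\sum_f\mu(f)f^\circ(p)\Big\}. \tag{7}$$

It is regular, because a minimizing $p$ is a supergradient. The blend of a single regular function is that function. The next lemma, proved in the appendix, supplies the internal price.

**Lemma 1.** *The blend satisfies $\bar V^\circ=\sum_f\mu(f)f^\circ$ on $\mathcal P$. If $R$ maximizes $C_t(r,\cdot)+\bar V$, there are a price $p\in\mathcal P$ and holdings $y_f$ at $p$ such that:*

*(i) $R$ maximizes $y\mapsto C_t(r,y)+p\cdot y$;*

*(ii) $(q-p)\cdot\big(R-\sum_f\mu(f)y_f\big)\ge0$ for all $q\in\mathcal P$;*

*(iii) every supergradient at $r$ of the function in (A2) is a supergradient of $H_t\bar V$ at $r$.*

Figure 1 describes the algorithm.

> **STEP 0:** Observe the initial level $R_{-1}$.
>
> Do for $t=0,\dots,N$:
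>
> **STEP 1:** Observe $W_t$. If $t<N$, choose weights $\mu_t$ on a finite subset of $\mathcal V$, using $W_t$ and earlier observations. Let $\bar V_t$ be the blend of the sections at $W_t$. If $t=N$, let $\bar V_N=0$.
>
> **STEP 2:** Observe $C_t(R_{t-1},\cdot)$ and take any maximizer $R_t$ of $C_t(R_{t-1},\cdot)+\bar V_t$.
>
> **STEP 3:** If $t<N$, record the price $p_t$ and holdings $y_{t,U}$ given by lemma 1, and set $\bar y_t=\sum_U\mu_t(U)y_{t,U}$. Candidates with the same section receive the same holding. If $t=N$, set $p_N=0$.
>
> **STEP 4:** If $t\ge1$, observe a supergradient $q_{t-1}\in\mathcal P$ of $r\mapsto\max_y\{C_t(r,y)+p_t\cdot y\}$ at $R_{t-1}$.

*Figure 1: BLEND Algorithm*

All ties may be broken in any nonanticipative way. By lemma 1(iii), $q_{t-1}$ is a sample slope of the problem solved in STEP 2. In a linear program, it is a dual vector for the stock constraints. The algorithm needs no other information about levels that it did not visit.

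A version of BLEND is specified by its *weight rule* in STEP 1. For $\mathcal V=\{V^1,\dots,V^K\}$, we use

$$\mu_t(k)\ \propto\ \exp\Big(\eta\sum_{\substack{s<t\\ s\equiv t\ (\mathrm{mod}\ 2)}}(q_s-p_s)\cdot y_{s,k}\Big),\qquad \eta=\frac4\Lambda\sqrt{\frac{\ln K}{N}}. \tag{8}$$

Even and odd periods are kept separate because $q_{t-1}$ is not yet available when $\mu_t$ is chosen.

Exchanging the minimum and the maxima in (7) gives

$$\bar V_t(y)=\max_{y_1,\dots,y_K\in\mathcal R}\Big\{\sum_k\mu_t(k)V^k_t(y_k)+\min_{p\in\mathcal P}p\cdot\Big(y-\sum_k\mu_t(k)y_k\Big)\Big\}.$$

Thus STEP 2 is one concave program with $K$ additional copies of the asset vector. It is a linear program when the data are polyhedral.

## 4 Performance Analysis

We prove three theorems. Theorem 1 bounds the shortfall under rule (8). Theorem 2 compares the best weight rule with the best algorithm of any kind. Theorem 3 identifies the architectures for which sublinear shortfall is possible.

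### 4.1 Outline of the Proofs

The slope $q_t$ depends on $\bar V_{t+1}$, so it is a biased estimate of the optimal slope. We never estimate this bias. Lemma 2 instead bounds the shortfall by the regret of a trader who buys at $p_t$ and sells at $q_t$, however these prices arise. Theorem 1 then follows from the usual bound for exponential weights.

For theorem 2, we introduce the gain of an insider who knows a randomly drawn member of $\mathcal V$, in a market that is fair to everyone else. This gain is a lower bound for every algorithm. It is harder to turn it into an upper bound for a greedy algorithm, which must fix its weights before the price is known. We do so by splitting each price movement into dyadic scales and building a fair market for each scale.

For theorem 3, we replace an architecture of finite dimension by finitely many adaptive candidates. If the dimension is infinite, we construct problems that require a fresh guess in every period.

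### 4.2 Technical Elements

We use two published results.

*Minimax theorem* (Fan (1953)). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $F:X\times Y\to\mathbb R$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

*Exponential weights* (Cesa-Bianchi & Lugosi (2006), Theorem 2.2). Suppose that in each of $n$ rounds the payoffs of $K$ experts lie in an interval of length $\Lambda$. For every payoff sequence, exponential weights with parameter $\eta>0$ earns at least the total of the best expert, less $\ln K/\eta+\eta n\Lambda^2/8$.

Applying the second result to the even and odd periods shows that rule (8) satisfies, on every sample path,

$$\max_k\sum_{t<N}(q_t-p_t)\cdot(y_{t,k}-\bar y_t)\le\frac{2\ln K}{\eta}+\frac{\eta N\Lambda^2}{8}=\Lambda\sqrt{N\ln K}. \tag{9}$$

For $K=1$, the left side is zero and the final bound also holds.

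The next lemma is the basis of all our upper bounds.

**Lemma 2.** *Run BLEND with any weight rule, and let $\bar q_t=\mathbb E[q_t\mid\mathcal F_t]$. For every $V$ with regular sections,*

$$\underline J(V)-J\le\mathbb E\sum_{t<N}\Big[V_t^\circ(p_t)-V_t^\circ(\bar q_t)-(q_t-p_t)\cdot\bar y_t\Big]. \tag{10}$$

**Proof.** Let $u_t=C_t(R_{t-1},R_t)+p_t\cdot R_t+V_t^\circ(p_t)$. For $t=N$, the last two terms vanish.

We have $V_t(y)\le V_t^\circ(p_t)+p_t\cdot y$ for all $y$. Lemma 1(i) and STEP 4 therefore give

$$H_0V_0(R_{-1})\le u_0,\qquad H_{t+1}V_{t+1}(r)\le u_{t+1}+q_t\cdot(r-R_t)\quad\text{for all }r.$$

In the second inequality, take conditional expectations, subtract $V_t(r)$ and minimize over $r$. Since $\inf_r\{\bar q_t\cdot r-V_t(r)\}=-V_t^\circ(\bar q_t)$, we obtain

$$\inf_r\Delta_t(r)\le\mathbb E[u_{t+1}\mid\mathcal F_t]-\bar q_t\cdot R_t-V_t^\circ(\bar q_t).$$

Now sum over $t$ and take expectations. As $R_t$ is $\mathcal F_t$-measurable,

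$$\underline J(V)\le J+\mathbb E\sum_{t<N}\Big[V_t^\circ(p_t)-V_t^\circ(\bar q_t)-(q_t-p_t)\cdot R_t\Big].$$

Finally, $q_t\in\mathcal P$, so lemma 1(ii) gives $(q_t-p_t)\cdot R_t\ge(q_t-p_t)\cdot\bar y_t$. ∎

### 4.3 Finite and Parametric Architectures

**Theorem 1.** *Let $\mathcal V=\{V^1,\dots,V^K\}$. For a probability vector $\nu$, let $V^\nu(w,\cdot)$ be the blend of the sections at $w$ with weights $\nu$. On every problem satisfying (A1)–(A2), BLEND with rule (8) earns*

$$J\ge\sup_\nu\underline J(V^\nu)-\Lambda\sqrt{N\ln K}.$$

*In particular, its shortfall is at most $\Lambda\sqrt{N\ln K}$, and*

$$J^*-J\le\inf_\nu\sum_{t<N}\mathbb E\operatorname{sp}(V_t^\nu-V_t^*)+\Lambda\sqrt{N\ln K}. \tag{11}$$

**Proof.** By lemma 1 and (5),

$$(V_t^\nu)^\circ(p_t)-(V_t^\nu)^\circ(\bar q_t)\le\sum_k\nu_k\,(\bar q_t-p_t)\cdot y_{t,k}.$$

The holdings are $\mathcal F_t$-measurable, so $\bar q_t$ can be replaced by $q_t$ on the right after taking expectations. Substitute in (10) and apply (9). Inequality (11) follows from (4). ∎

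The number of assets enters the learning term only through $\Lambda$, and the number of information states does not enter it. Approximation errors are charged once, with coefficient one.

**Corollary 1.** *Let $f^\theta(w,r)$ be bounded in $r$, for $\theta$ in the unit ball of $\mathbb R^k$. Suppose that*

$$\operatorname{sp}\big(f^\theta(w,\cdot)-f^{\theta'}(w,\cdot)\big)\le G\|\theta-\theta'\|\qquad\text{for all }w,\theta,\theta'.$$

*Then there is a finite architecture for which BLEND satisfies, on every problem,*

$$J^*-J\le\inf_\theta\sum_{t<N}\mathbb E\operatorname{sp}\big(f^\theta(W_t,\cdot)-V_t^*\big)+\Lambda+\Lambda\sqrt{kN\ln(1+2GN/\Lambda)}.$$

**Proof.** The ball has a net of radius $\Lambda/(GN)$ with at most $(1+2GN/\Lambda)^k$ points. For each net point, replace every section $f$ by the regular function $y\mapsto\min_{p\in\mathcal P}\{p\cdot y+f^\circ(p)\}$. This operation is monotone, commutes with adding constants and fixes $V_t^*$. It therefore does not increase $\operatorname{sp}(f-V_t^*)$. Apply (11). ∎

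The corollary covers bounded linear features and Lipschitz neural networks, which need not be concave. Its architecture has size exponential in $k$, so it is a statistical guarantee only.

The rate in theorem 1 is optimal, even for the ordinary regret with an exact architecture. The proof is standard and is given in the appendix.

**Proposition 2.** *Let $\mathcal R=[0,1]$, $\mathcal P=[-1,1]$ and $1\le k\le N$. There is an architecture of size $K=2^k$ such that every algorithm has $J^*-J\ge\Lambda\sqrt{kN}/32$ on some problem whose optimal value functions are represented exactly, up to constants.*

### 4.4 Near-Minimax Optimality for Every Architecture

Let $\mathrm{Opt}_N(\mathcal V)$ be the infimum, over all algorithms, of the supremum of the shortfall over all problems. Let $\mathrm{Greedy}_N(\mathcal V)$ be the corresponding infimum over weight rules for BLEND, with the supremum also covering the tie-breaking.

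A *market with $n$ rounds* consists of the following objects on a finite probability space:

- a random element $V$ of $\mathcal V$;
- a filtration $\mathcal G_0\subset\dots\subset\mathcal G_n$;
- for $i<n$, a $\mathcal G_i$-measurable $w_i\in\mathcal W$ and a $\mathcal G_{i+1}$-measurable $q_i\in\mathcal P$.

Write $V^\circ(w,\cdot)$ for the conjugate of $V(w,\cdot)$. The *insider gain* of the architecture is

$$\Gamma_n(\mathcal V)=\sup\ \mathbb E\sum_{i<n}\Big[V^\circ\big(w_i,\mathbb E[q_i\mid\mathcal G_i]\big)-V^\circ\big(w_i,\mathbb E[q_i\mid\mathcal G_i,V]\big)\Big], \tag{12}$$

where the supremum is over markets. A round with constant $q_i$ contributes zero, so $\Gamma_n$ is nonnegative and nondecreasing in $n$.

**Theorem 2.** *For every architecture $\mathcal V$, over the problems satisfying (A1)–(A2),*

$$\Gamma_N(\mathcal V)\le\mathrm{Opt}_N(\mathcal V)\le\mathrm{Greedy}_N(\mathcal V)\le\big(4\lceil\log_2N\rceil+6\big)\,\Gamma_N(\mathcal V)+\Lambda.$$

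**Proof.** The middle inequality is immediate. We prove the other two in turn.

**Part 1: the lower bound.** Take a market with $N$ rounds. Put $p_t=\mathbb E[q_t\mid\mathcal G_t]$ for $t<N$, and $p_N=q_{-1}=0$. Let $W_t=w_t$ for $t<N$, let $W_N$ be constant, and define

$$C_t(r,y)=q_{t-1}\cdot r-p_t\cdot y.$$

Conditioning on each possible value of $V$ gives a problem with filtration $(\mathcal G_t)$. It satisfies (A1)–(A2), and

$$H_tV_t(r)=q_{t-1}\cdot r+V_t^\circ(p_t).$$

Substituting in (3) shows that the average of $\underline J(V)$ over these problems is exactly the expectation in (12).

The profit of any algorithm is $\sum_{t<N}(q_t-p_t)\cdot R_t$. Given its random seed, $R_t$ is $\mathcal G_t$-measurable, so its average profit over these problems is zero. On at least one of them, its shortfall is therefore at least the expectation in (12).

**Part 2: the upper bound.** Set $\kappa=\lceil\log_2N\rceil+1$ and $\varepsilon=\Lambda/(2\kappa N)$. Using the cells of section 2, choose for each $w$ a finite set $\mathcal V_w\subset\mathcal V$ such that each $V\in\mathcal V$ has a representative $V^w\in\mathcal V_w$ with

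$$\operatorname{sp}\big(V(w,\cdot)-V^w(w,\cdot)\big)\le\varepsilon. \tag{13}$$

We define a game with $n\le N$ rounds.

- A *quote* is a tuple $z=(w,p,(y_U)_{U\in\mathcal V_w})$, where $p\in\mathcal P$ and $y_U$ is a holding of $U(w,\cdot)$ at $p$.
- A *strategy* $\sigma$ assigns a probability vector $\mu_i$ on $\mathcal V_{w_i}$ to each history $(z_0,q_0,\dots,z_{i-1},q_{i-1},w_i)$.
- A *scenario* $Q$ is a finitely supported law of $(V,z_0,q_0,\dots,z_{n-1},q_{n-1})$, with $V\in\mathcal V$ and $q_i\in\mathcal P$.

Let $\mathcal H_i$ be generated by the history just displayed, and let $\mathcal H_i^+$ be generated by that history and $z_i$. With $\bar y_i=\sum_U\mu_i(U)y_{i,U}$, the loss is

$$\ell(\sigma,Q)=\mathbb E\sum_{i<n}\Big[V^\circ(w_i,p_i)-V^\circ\big(w_i,\mathbb E[q_i\mid\mathcal H_i^+,V]\big)-(q_i-p_i)\cdot\bar y_i\Big]. \tag{14}$$

**Lemma 3.** *For every scenario $Q$, some strategy $\sigma$ satisfies*

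$$\ell(\sigma,Q)\le(2\kappa+1)\Gamma_n+n\big(2^{-\kappa}\Lambda+\kappa\varepsilon\big). \tag{15}$$

*Proof of lemma 3.* Let $\mu_i$ be the conditional law of $V^{w_i}$ given $\mathcal H_i$, with any choice on histories of probability zero. Put $m_i=\mathbb E[q_i\mid\mathcal H_i^+]$. We omit the argument $w_i$ from the conjugates. Since $\bar y_i$ is $\mathcal H_i^+$-measurable, the loss equals

$$\mathbb E\sum_{i<n}\Big[V^\circ(m_i)-V^\circ\big(\mathbb E[q_i\mid\mathcal H_i^+,V]\big)\Big]
+\mathbb E\sum_{i<n}\Big[V^\circ(p_i)-V^\circ(m_i)-(m_i-p_i)\cdot\bar y_i\Big]. \tag{16}$$

The first expectation is at most $\Gamma_n$, by taking $\mathcal G_i=\mathcal H_i^+$ for $i<n$ and letting $\mathcal G_n$ contain everything.

For the second expectation, define

$$a_{ij}=p_i+2^{-j}(m_i-p_i),\qquad j=0,\dots,\kappa.$$

Then $a_{i0}=m_i$ and $a_{i,j-1}-a_{ij}=a_{ij}-p_i$. The $i$th summand thus equals

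$$\sum_{j=1}^{\kappa}X_{ij}+\Big[V^\circ(p_i)-V^\circ(a_{i\kappa})-(a_{i\kappa}-p_i)\cdot\bar y_i\Big],$$

where

$$X_{ij}=V^\circ(a_{ij})-V^\circ(a_{i,j-1})-(a_{ij}-p_i)\cdot\bar y_i.$$

By (5), the bracket is at most $2^{-\kappa}\Lambda$. It remains to show that, for each $j$,

$$\mathbb E\sum_{i<n}X_{ij}\le2\Gamma_n+n\varepsilon. \tag{17}$$

Enlarge the probability space as follows. Given all the original variables, draw pairs $(p_i',m_i')$ independently over $i$, each from the conditional law of $(p_i,m_i)$ given $\mathcal H_i$. Define $a'_{ij}$ from these copies in the same way as $a_{ij}$.

For fixed $a$, let $\psi_i(a)=\mathbb E[V^\circ(w_i,a)\mid\mathcal H_i]$. By (5), (6), (13) and the choice of $\mu_i$,

$$-(a_{ij}-p_i)\cdot\bar y_i\le\sum_U\mu_i(U)\big[U^\circ(a_{ij})-U^\circ(p_i)\big]\le\psi_i(a_{ij})-\psi_i(p_i)+\varepsilon.$$

Given $\mathcal H_i$, the copy has the same law as the original pair and is independent of $V$. Hence

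$$\mathbb EX_{ij}\le\mathbb E\big[V^\circ(a_{ij})-V^\circ(a_{i,j-1})\big]+\mathbb E\big[V^\circ(a'_{ij})-V^\circ(p_i')\big]+\varepsilon. \tag{18}$$

We now build a market for scale $j$. In each round, toss an independent fair coin.

- On heads, display the pair $(p_i,m_i)$ and set $\tilde q_i=a_{i,j-1}$.
- On tails, display the pair $(p_i',m_i')$ and set $\tilde q_i=p_i'$.

Let $\mathcal G_i$ be generated by $\mathcal H_i$, the copies and coins of earlier rounds, and the displayed pair $(\tilde p_i,\tilde m_i)$. Let $\mathcal G_n$ contain everything. This is a filtration, and $\tilde q_i\in\mathcal P$ is $\mathcal G_{i+1}$-measurable.

Given $\mathcal H_i$, the earlier copies and coins are independent of both current pairs. The displayed pair therefore has the same conditional law under heads and tails, so the current coin remains fair given $\mathcal G_i$. It follows that

$$\mathbb E[\tilde q_i\mid\mathcal G_i]=\tilde p_i+2^{-j}(\tilde m_i-\tilde p_i).$$

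This equals $a_{ij}$ on heads and $a'_{ij}$ on tails. Moreover, Jensen's inequality gives

$$\mathbb E\,V^\circ\big(\mathbb E[\tilde q_i\mid\mathcal G_i,V]\big)\le\mathbb E\,V^\circ(\tilde q_i).$$

The contribution of round $i$ to (12) is therefore at least half the sum of the two expectations on the right of (18). Summing over $i$ proves (17), and with it the lemma. ∎

We next obtain one strategy that works for all scenarios. The strategies form a product of simplices, which is convex and compact in the product topology. For a fixed scenario, (14) is affine in $\sigma$ and involves finitely many coordinates, so it is continuous.

For a fixed strategy, (14) is concave in $Q$. To see this, represent a mixture of two scenarios by a random index. The average of their losses is (14) with that index added to the conditioning. Removing the index can only increase (14), by Jensen's inequality. The minimax theorem now gives a single strategy satisfying (15) for every $Q$.

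Use one such strategy for the even periods below $N$ and another for the odd periods. This is a valid weight rule, because $q_t$ is observed before period $t+2$.

Fix a problem, a tie-breaking rule and $V\in\mathcal V$. The quotes and slopes generated in the periods of one parity form a scenario in which $V$ is constant. The field $\mathcal H_i^+$ corresponding to period $t$ is contained in $\mathcal F_t$. By Jensen's inequality, the terms of (10) with this parity have total expectation at most the loss (14). Adding the two parities gives

$$\underline J(V)-J\le(4\kappa+2)\Gamma_N+N\big(2^{-\kappa}\Lambda+\kappa\varepsilon\big)\le\big(4\lceil\log_2N\rceil+6\big)\Gamma_N+\Lambda.\qquad∎$$

The problems in Part 1 have linear contributions, and each decision affects only the current and the next period. Thus long-lasting effects of decisions, slope-only feedback and the absence of exploration together cost at most a logarithmic factor and an additive $\Lambda$ in worst-case shortfall.

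### 4.5 The Architectures That Can Be Learned

Fix $\alpha>0$. Consider a complete binary tree whose internal nodes are labeled by tuples $(w,a,b,c)\in\mathcal W\times\mathcal R^2\times\mathbb R$. A family $\mathcal U\subset\mathcal V$ *shatters* the tree if, for every path from the root to a leaf, some $V\in\mathcal U$ satisfies

$$V(w,a)-V(w,b)\ \begin{cases}\ge c+\alpha&\text{at each right turn},\\ \le c-\alpha&\text{at each left turn}.\end{cases}$$

Let $\dim_\alpha(\mathcal U)$ be the supremum of the depths of shattered trees, with $\dim_\alpha(\emptyset)=-1$. This is the sequential fat-shattering dimension of the value differences. Its finiteness at all scales characterizes online learnability in supervised prediction (Rakhlin et al. (2015)).

**Theorem 3.** *Let $\mathcal V$ be an architecture and $0<\alpha\le\Lambda$.*

*(i) If $\dim_\alpha(\mathcal V)=D<\infty$, there is a weight rule whose shortfall on every problem satisfying (A1)–(A2) is at most*

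$$10\alpha N+\Lambda\sqrt{ND\big[\ln N+(d+1)\ln(5\Lambda/\alpha)\big]}.$$

*(ii) If $\dim_\alpha(\mathcal V)=\infty$, then for every $N$, every $\varepsilon>0$ and every algorithm, there are a deterministic problem and $V\in\mathcal V$ such that*

$$\max_{t<N}\operatorname{sp}(V_t-V_t^*)\le\varepsilon\qquad\text{and}\qquad J^*-J\ge\frac{\alpha^2N}{12\Lambda}.$$

*Consequently, the following are equivalent: $\mathrm{Opt}_N(\mathcal V)=o(N)$; $\mathrm{Greedy}_N(\mathcal V)=o(N)$; and $\dim_\alpha(\mathcal V)<\infty$ for every $\alpha>0$.*

**Proof. Part 1: finite dimension.** We adapt the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015).

In the seminorm $\|x\|=\max_{p\in\mathcal P}|p\cdot x|$, regular functions are 1-Lipschitz and $\mathcal R$ has diameter at most $\Lambda$. Choose an $\alpha$-net $\mathcal N\subset\mathcal R$ with at most $(3\Lambda/\alpha)^d$ points, and fix $r_0\in\mathcal R$. A *cut* of $\mathcal U$ at $w$ is a set

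$$\{U\in\mathcal U:\ U(w,r)-U(w,r_0)\in I\},$$

where $r\in\mathcal N$ and $I$ is an interval $[j\alpha,(j+1)\alpha)$, with $j$ an integer, that meets $[-\Lambda,\Lambda]$. There are at most $4\Lambda/\alpha$ such intervals. Call $U\in\mathcal U$ *typical* at $w$ if every cut at $w$ containing $U$ has the same dimension as $\mathcal U$.

For two typical members, the quantities $U(w,r)-U(w,r_0)$ differ by less than $3\alpha$ at each $r\in\mathcal N$. Otherwise two cuts of full dimension would correspond to intervals at distance at least $2\alpha$. Joining their trees under a new root would give a tree deeper than $\dim_\alpha(\mathcal U)$. By the Lipschitz property, two typical members $U,V$ thus satisfy

$$\operatorname{sp}\big(U(w,\cdot)-V(w,\cdot)\big)\le10\alpha. \tag{19}$$

An *expert* is a list of at most $D$ triples $(t,r,I)$ with $t<N$. It starts with $\mathcal U=\mathcal V$. In period $t$, it applies the listed cuts for that period at $W_t$. It then proposes a typical member of $\mathcal U$, selected by a fixed rule depending only on $(\mathcal U,W_t)$. If there is none, it proposes a fixed member of $\mathcal V$. The number $K$ of experts satisfies

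$$K\le\big[N(5\Lambda/\alpha)^{d+1}\big]^D.$$

Run rule (8) on the experts, giving each the holding of its current proposal. Inequality (9) still holds on every path.

Fix $V\in\mathcal V$ and build a list as the information arrives. In each period, as long as $V$ is not typical, apply a cut that contains $V$ and lowers the dimension. At most $D$ cuts are made in total. The proposal $U_t$ of the resulting expert depends only on $W_0,\dots,W_t$. Hence its holding $y_{t,U_t}$ is $\mathcal F_t$-measurable, although the complete list depends on the future.

By (5), (6) and (19),

$$V_t^\circ(p_t)-V_t^\circ(\bar q_t)\le(\bar q_t-p_t)\cdot y_{t,U_t}+10\alpha.$$

Substitute in (10), replace $\bar q_t$ by $q_t$ under the expectation, and apply (9) path by path. This proves (i).

**Part 2: infinite dimension.** Write $h(\mathcal U)=\dim_\alpha(\mathcal U)+1$. We need the following standard property of shattered trees, proved in the appendix.

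**Lemma 4.** *$h(\mathcal U_1\cup\mathcal U_2)\le h(\mathcal U_1)+h(\mathcal U_2)$.*

Divide the regular functions into $M$ cells for the given $\varepsilon$. Suppose that $h(\mathcal U)\ge Ml+1$ for an integer $l\ge1$. The root $(w,a,b,c)$ of a shattered tree of depth $Ml$ determines a right and a left subfamily, each with $h\ge Ml$. By lemma 4, each contains a further subfamily with $h\ge l$ whose sections at $w$ lie in one cell.

Since $h(\mathcal V)=\infty$, we can repeat this step to depth $N$. We obtain a binary tree with nested nonempty families along every path. At each internal node, choose one member of the right child family and one of the left. Denote their sections at that node's $w$ by $f^+$ and $f^-$.

For $0\le\lambda\le1$, put $g^\pm(\lambda)=f^\pm(b+\lambda(a-b))$. Here $a\ne b$, and

$$g^+(1)-g^+(0)\ge c+\alpha,\qquad g^-(1)-g^-(0)\le c-\alpha.$$

The slopes of each function are monotone and vary by at most $\Lambda$. Divide $[0,1]$ into $k=\lceil2\Lambda/\alpha\rceil\le3\Lambda/\alpha$ equal closed intervals. Averaged over these intervals, the smallest slope of $g^+$ exceeds the largest slope of $g^-$ by at least $2\alpha-2\Lambda/k\ge\alpha$. We can therefore choose one interval $I$ and a number $\beta$ such that, on $I$, the slopes of $g^+$ are at least $\beta+\alpha/2$ and those of $g^-$ are at most $\beta-\alpha/2$.

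Each path defines a deterministic problem. Index its nodes by $t<N$, let $W_t=w_t$, and let $f_t$ be the function for the turn taken at node $t$. With $f_{-1}=0$, set

$$C_t(r,y)=f_{t-1}(r)-\beta_t\lambda\qquad\text{if }y=b_t+\lambda(a_t-b_t),\ \lambda\in I_t,$$

and make all other $y$ infeasible. Finally, let $W_N$ be constant and $C_N(r,y)=f_{N-1}(r)$.

Conditions (A1)–(A2) hold, and $V_t^*$ equals $f_t$ up to a constant. Any member $V$ of the family at the leaf satisfies $\operatorname{sp}(V_t-V_t^*)\le\varepsilon$ for all $t<N$.

Choose the path by fair coin tosses. The total profit is $\sum_{t<N}[g_t(\lambda_t)-\beta_t\lambda_t]$, where $g_t$ corresponds to $f_t$. The algorithm chooses $\lambda_t$ without information about toss $t$. The distances from $\lambda_t$ to the two ends of $I_t$ sum to $1/k$, so its expected loss in that term is at least

$$\frac12\cdot\frac\alpha2\cdot\frac1k\ge\frac{\alpha^2}{12\Lambda}.$$

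Some path therefore satisfies (ii). The final equivalence follows from (i), (ii) and (4). ∎

## 5 An Inventory Network Application

We extend the inventory system of Nascimento & Powell (2007), with continuous decisions, to a network with shared capacities. We verify the assumptions and then derive a guarantee that needs no assumption on the form of the optimal value functions.

### 5.1 Problem Description

There are $d$ stock points and a total capacity $B$, so $\mathcal R=\{r\ge0:\sum_ir_i\le B\}$. A stock point may represent a product, a location, an age class or a position in a delivery pipeline.

In period $t$, the manager sells $s_i$ units at point $i$, moves $z_{ij}$ units from $i$ to $j$, and buys $x_j$ units for point $j$. Holding stock is the move $z_{ii}$, and unused stock is discarded. The variables are nonnegative and satisfy

$$s_i+\sum_jz_{ij}\le r_i,\qquad s_i\le D_{ti},\qquad A_t(s,z,x)\le b_t,\qquad y_j=x_j+\sum_iz_{ij}.$$

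Here $D_t\ge0$ is the demand vector. The matrix $A_t$ and vector $b_t$ are nonnegative and describe capacities, including forbidden moves. The contribution $C_t(r,y)$ is the maximum of

$$P_t^s\cdot s-c_t\cdot z-P_t^r\cdot x,$$

where selling prices lie in $[0,L]$ and costs are nonnegative. All these data may be random. The manager observes demand only through the componentwise minimum $\min(D_t,R_{t-1})$, and observes the other data directly.

### 5.2 Assumptions Verification

**Proposition 3.** *Conditions (A1)–(A2) hold with $\mathcal P=[0,L]^d$, and $\Lambda\le2LB$. BLEND can be run using only the censored demand.*

**Proof.** The function $C_t(r,\cdot)$ is polyhedral and concave, and $y=0$ is feasible. This gives (A1).

For $p\in\mathcal P$, eliminate $y$ from the problem in (A2). The result is a linear program with a nonnegative constraint matrix. Every variable in a stock constraint has coefficient one there and objective coefficient at most $L$.

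Take an optimal dual solution and lower each stock multiplier that exceeds $L$ to $L$. This preserves dual feasibility and does not increase the dual objective. The resulting stock multipliers lie in $\mathcal P$ and form a supergradient, by weak duality. This gives (A2). The bound on $\Lambda$ follows from $\|r-r'\|_1\le2B$.

At $r=R_{t-1}$, each demand constraint with $D_{ti}\ge R_{t-1,i}$ is redundant, and all other demands are observed. We can delete the redundant constraints and give them multiplier zero. Thus STEPS 2–4 use only observed data. ∎

### 5.3 A Distribution-Free Guarantee

Suppose that the $N+1$ periods consist of complete cycles of length $T\ge2$. In the first period of each cycle, old stock can be neither sold nor moved. All data other than demand are known and depend only on the position in the cycle. Let $B$ be a positive integer. Demand vectors are independent across periods and take values in $\{0,\dots,B\}^d$. Their joint law depends only on the position and is otherwise arbitrary and unknown.

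**Proposition 4.** *In this setting there is a finite architecture, independent of the demand laws, for which BLEND with rule (8) satisfies*

$$J^*-J=O\Big(LB\sqrt{d\ln(2NB)}\;T^{1/4}N^{3/4}\Big),$$

*with an absolute constant.*

**Proof.** Let $W_t\in\{0,\dots,T-1\}$ be the position. Write $H_\tau^\xi$ for the operator at position $\tau$ with demand $\xi$. For every array of demand vectors $(\xi_{\tau l})$, with $1\le\tau<T$ and $1\le l\le m$, define a candidate by

$$V(T-1,\cdot)=0,\qquad V(\tau-1,\cdot)=\frac1m\sum_{l=1}^mH_\tau^{\xi_{\tau l}}V(\tau,\cdot).$$

The sections are regular by lemma 1(iii), and $\ln K\le Tmd\ln(B+1)$.

We show that one candidate has small residuals, by choosing its array backward in $\tau$. Given $f=V(\tau,\cdot)$, the functions $H_\tau^\xi f(r)-H_\tau^\xi f(0)$ take values in $[0,LB]$ and are $L$-Lipschitz in the $\ell_1$ norm. Take a $B/m$-net of $\mathcal R$ with at most $(3m)^d$ points.

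Draw $m$ independent demands from the true law. By Hoeffding's inequality and a union bound, with positive probability the sample mean is within $LB\sqrt{d\ln(6m)/m}$ of the true mean throughout the net. Fix such a sample. At position $\tau-1$ we then have

$$\operatorname{sp}(\Delta_t)\le2LB\sqrt{\frac{d\ln(6m)}m}+\frac{4LB}m\le6LB\sqrt{\frac{d\ln(6m)}m}.$$

At position $T-1$, the residual is constant in $r$. Theorem 1 and (4) now give

$$J^*-J\le6LBN\sqrt{\frac{d\ln(6m)}m}+2LB\sqrt{NTmd\ln(B+1)}.$$

Take $m=\lceil\sqrt{(N+1)/T}\,\rceil$. ∎

The comparison is with the optimal policy. The bound is polynomial in $d$, although demand has $(B+1)^d$ possible values and is censored. The architecture is exponentially large, so this is again a statistical guarantee.

## 6 Conclusions

In concave problems with divisible assets, exogenous information and bounded marginal values, pure exploitation remains sound when a lookup table is replaced by an arbitrary architecture. Averaging conjugates reduces the multistage problem to a one-period trading problem. For every architecture, some greedy rule is then within a logarithmic factor and an additive $\Lambda$ of the minimax shortfall. The architectures that permit sublinear shortfall are exactly those whose value differences can be learned online.

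Three questions remain. We do not know whether the logarithmic factor in theorem 2 is necessary. We have not treated indivisible assets. Finally, the explicit algorithm competes with all blends of $K$ candidates by solving programs whose size is linear in $K$, but we give no efficient implementation for general linear combinations of features.

## A Appendix

*Proof of lemma 1.* Write $\psi=\sum_f\mu(f)f^\circ$. Definition (7) gives $\bar V^\circ\le\psi$ on $\mathcal P$. Conversely, take holdings $y_f$ at $p\in\mathcal P$ and put $y=\sum_f\mu(f)y_f$. For every $p'$,

$$p'\cdot y+\psi(p')\ge\sum_f\mu(f)f(y_f)=p\cdot y+\psi(p).$$

Thus $\bar V(y)-p\cdot y\ge\psi(p)$, which proves the first claim.

Apply the minimax theorem to $C_t(r,y)+p\cdot y+\psi(p)$, with $p\in\mathcal P$ and $y$ feasible. If $p$ attains the outer minimum, then $(R,p)$ is a saddle point. This gives (i), and shows that $p$ minimizes $p'\cdot R+\psi(p')$ over $p'\in\mathcal P$.

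Each $f^\circ$ is finite and convex on $\mathbb R^d$. Its subdifferential at $p$ is the negative of the set of holdings, and subdifferentials of finite convex functions add (Rockafellar (1970), Theorems 23.5 and 23.8). The optimality condition for $p$ is therefore (ii). Functions with zero weight may receive any holding.

Finally, $\bar V(y)\le p\cdot y+\psi(p)$, with equality at $R$. Hence $H_t\bar V$ is at most $\psi(p)$ plus the function in (A2), with equality at $r$. This proves (iii). ∎

*Proof of proposition 1.* Lemma 1(iii), applied to a single function, shows that $H_t$ preserves regularity. Conditional expectation also preserves it, since $\mathcal P$ is convex. The zero function is regular, so all the $V_t^*$ are regular.

For every policy, $C_t(R_{t-1},R_t)+V_t(R_t)\le H_tV_t(R_{t-1})$, with equality for the policy that is greedy for $V$. Summing and taking expectations gives

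$$\mathbb E\sum_{t=0}^NC_t(R_{t-1},R_t)\le\mathbb E\Big[H_0V_0(R_{-1})+\sum_{t<N}\Delta_t(R_t)\Big],$$

again with equality for that policy. Bounding $\Delta_t(R_t)$ below shows that the greedy policy earns at least $\underline J(V)$. Bounding it above for an optimal policy gives the residual bound in (4).

For the other bound, let $\underline e_t$ and $\bar e_t$ be the infimum and supremum of $V_t-V_t^*$. Since $H_t$ is monotone and commutes with adding constants,

$$H_0V_0\ge H_0V_0^*+\underline e_0,\qquad\Delta_t\ge\mathbb E[\underline e_{t+1}\mid\mathcal F_t]-\bar e_t.$$

Substitute in (3) and use $\underline e_N=0$. ∎

*Proof of proposition 2.* Let $W_t=t\bmod k$ and $\delta=\frac14\sqrt{k/N}$. For $\theta\in\{-1,1\}^k$, define $V^\theta(w,r)=\delta\theta_wr$. In problem $\theta$, take $C_0=0$ and $C_{t+1}(r,y)=q_tr$, where the $q_t\in\{-1,1\}$ are independent with means $\delta\theta_{W_t}$. Then $V_t^*=V_t^\theta$ up to a constant, and

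$$J^*-J=\delta\sum_{t<N}\mathbb E\big|R_t-\mathbf 1\{\theta_{W_t}=1\}\big|.$$

Changing one coordinate of $\theta$ affects at most $2N/k$ observations. Each contributes relative entropy $\delta\ln\frac{1+\delta}{1-\delta}\le4\delta^2$. By Pinsker's inequality, the two laws have total variation distance at most $1/2$.

Averaged over uniform $\theta$, each expectation in the sum is therefore at least $1/4$. Some $\theta$ has regret at least $\delta N/4=\sqrt{kN}/16$. Here $\Lambda=2$. ∎

*Proof of lemma 4.* Let $\mathcal U=\mathcal U_1\cup\mathcal U_2$. We show by induction on $n$ that, if $\mathcal U$ shatters a tree of depth $n$, then $h(\mathcal U_1)+h(\mathcal U_2)\ge n+1$. For $n=0$, one of the two families is nonempty.

For $n\ge1$, let $\mathcal U_i^+$ and $\mathcal U_i^-$ be the members of $\mathcal U_i$ satisfying the right and left inequalities at the root. By induction,

$$h(\mathcal U_1^+)+h(\mathcal U_2^+)\ge n,\qquad h(\mathcal U_1^-)+h(\mathcal U_2^-)\ge n.$$

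If $h(\mathcal U_1)+h(\mathcal U_2)\le n$, monotonicity forces $h(\mathcal U_i^+)=h(\mathcal U_i^-)=h(\mathcal U_i)$ for both $i$. This common value is positive for at least one $i$. Joining the two corresponding trees under the root gives a tree deeper than $\dim_\alpha(\mathcal U_i)$, a contradiction. ∎
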